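\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PhiC}{\Phi_{\mathrm C}}

\begin{document}

\title{Sharp bounds on left large deviations in harmonically trapped $1d$ gases\\ with convex, locally integrable repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ particles on a line in a harmonic trap, in the mean-field regime where energy dominates entropy. The pair potential is any repulsive, convex and locally integrable function of the distance. We prove that the left large deviation function $\Phi_-$ of the rightmost particle is given by $-\Phi_-'(w)=\max_{0\le n\le1}(1-n)[a(n)-w]$, where $a(n)$ is the radius of the unconstrained gas of mass $n$. It follows that the rate function found by Dhar, Kundu, Majumdar, Sabhapandit and Schehr for the $1d$ Coulomb gas is a lower bound for every gas of this class with the same radius. The bound is attained only if the force is constant across the cloud. It is never exceeded by more than a factor $7$, and when the force is also convex the optimal factor is $3$. We also prove that, within this class, $\Phi_-$ determines the force at all distances below the diameter of the cloud. An example shows that for a repulsive potential which is not convex, $\Phi_-$ can vanish at the edge faster than any power.
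\end{abstract}

\maketitle

The probability that all the particles of a confined repulsive gas lie to the left of a point $w$ inside the cloud is exponentially small. Its rate function $\Phi_-(w)$ is the work needed to push a hard wall to $w$. For Dyson's log-gas, this is the left large deviation function of the top eigenvalue of a Gaussian random matrix \cite{BDG,DM}. It vanishes as a cube at the edge of the spectrum, which signals a third-order phase transition \cite{MS}. Dhar, Kundu, Majumdar, Sabhapandit and Schehr \cite{DKMSS} solved the same problem for the $1d$ Coulomb gas, whose force does not depend on the distance. For a cloud of radius $R$ ($2\alpha$ in their notation) they obtained
\begin{equation}\label{coulomb}
\PhiC(w)=\begin{cases}
0, & w\ge R,\\
(R-w)^3/(12R), & -R\le w\le R,\\
w^2/2+R^2/6, & w\le -R .
\end{cases}
\end{equation}
This function has two third-order transitions. One occurs when the wall touches the gas and the other when all the charge has condensed on the wall. Ref.~\cite{DKMSS} ends by asking how the statistics of the rightmost particle depend on the trap and on the interaction.

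Since then, the typical fluctuations of the Coulomb gas have been studied for other traps \cite{CGJ}, and the wall problem has been solved for several particular interactions. Kethepalli {\it et al.} \cite{K1,K2} computed $\Phi_-$ for the power laws $|x|^{-k}$, and found the exponent $3$ for $-2<k<1$. Cunden, Facchi, Ligab\`o and Vivo \cite{CFLV} established the third-order transition for log-gases, and for Coulomb, Yukawa and contact gases in a shrinking ball. Flat walls for power laws in higher dimension are treated in \cite{BLY,LW}. These solutions use either the homogeneity of the potential or a differential equation that it satisfies. We know of no earlier formula for a general potential, and of no inequality comparing different potentials.

In this Letter we give such a formula for all convex, locally integrable repulsions in a harmonic trap. It shows that \eqref{coulomb} is the smallest rate function in this class, and it limits how far the others can rise above it.

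We call a force $f:(0,\infty)\to[0,\infty)$ {\it admissible} if it is non-increasing, not identically zero, and $\int_0^1 rf(r)\,dr<\infty$. Its potential $W(x)=-\int_1^{|x|}f(r)\,dr$ is then repulsive, convex in $|x|$ and locally integrable, with $W(0)=+\infty$ allowed. The particles have the Boltzmann weight $e^{-E}$, where
\begin{equation}\label{energyN}
E=v_N\Big[\frac1{2N}\sum_i x_i^2+\frac1{2N^2}\sum_{i\ne j}W(x_i-x_j)\Big],\qquad \frac{v_N}{N}\to\infty .
\end{equation}
The model of \cite{DKMSS} is $f=2\alpha$, $v_N=N^3$, and the log-gas is $f=1/r$, $v_N=\beta N^2$. For a positive measure $\rho$ let
\begin{equation}\label{energy}
\E[\rho]=\frac12\int x^2\,d\rho+\frac12\iint W(x-y)\,d\rho(x)\,d\rho(y),
\end{equation}
and let $e_n(w)$ be the minimum of $\E$ over measures of mass $n$ on $(-\infty,w]$. A standard argument, given in Sec.~I of the Supplementary material, shows that
\begin{equation}\label{LDP}
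\Phi_-(w):=-\lim_{N\to\infty}\frac{\ln{\rm Prob}[x_{\max}\le w]}{v_N}=e_1(w)-e_1(\infty).
\end{equation}
It also shows that the minimizers are unique for admissible $f$. We call the unconstrained minimizer of mass $n$ the {\it free gas}. It is even, and we write $a(n)$ for the right end of its support, with $a(0)=0$. The radius of the cloud is $R=a(1)$, and $\PhiC$ always means \eqref{coulomb} with this $R$.

\begin{theorem}\label{T1}
For admissible $f$, the function $a(n)$ is finite, continuous, strictly increasing and concave on $[0,\infty)$. For every real $w$,
\begin{equation}\label{main}
-\Phi_-'(w)=\max_{0\le n\le1}\,(1-n)\,[a(n)-w].
\end{equation}
\end{theorem}

Thus the pressure on the wall can be read off from the sizes of smaller clouds that meet no wall.

\begin{theorem}\label{T2}
Let $f$ be admissible, and let $d=R/a'(1^-)$, where $a'(1^-)$ is the left derivative.

(i) For all $w$,
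\begin{equation}\label{bounds}
\PhiC(w)\le\Phi_-(w)\le d\,\PhiC(w),
\end{equation}
and $\Phi_-(w)\sim d\,(R-w)^3/(12R)$ as $w\uparrow R$.

(ii) One has $1\le d\le7$. If $f$ is convex then $d\le3$, and every $d\in[1,3)$ occurs for some convex $f$.

(iii) The equality $\Phi_-(w)=\PhiC(w)$ holds at some $w<R$ if and only if $f=R$ on $(0,2R)$.
\end{theorem}

The exponent $3$ is therefore shared by the whole class. The function $\Phi_-$ itself distinguishes any two forces that differ within the cloud.

\begin{theorem}\label{T3}
Let $f$ and $\tilde f$ be admissible, and let $R$ be the radius for $f$. The two gases have the same $\Phi_-$ if and only if $f=\tilde f$ almost everywhere on $(0,2R)$.
\end{theorem}

Two examples mark the limits of this universality. The second transition of \cite{DKMSS} can have any exponent $\ge3$ within the admissible class, and outside the class the lower bound can fail completely.

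\begin{proposition}\label{P4}
(i) For admissible $f$, one has $\Phi_-'(w)=w$ if and only if $w\le-f(0^+)$. For $f(r)=\exp(-r^s)$ with $0<s\le1$, the function $\Phi_-(w)-w^2/2$ leaves its constant value at the exact order $(w+1)^{2+1/s}$ as $w\downarrow-1$.

(ii) There is a smooth, compactly supported, non-monotone force $f\ge0$ whose free gas of mass $1$ is unique, with radius $R$, and for which $\Phi_-(w)$ is positive for $w<R$ but vanishes faster than any power of $R-w$.
\end{proposition}

We first prove Theorem \ref{T1} for {\it regular} forces, meaning admissible forces that are $C^1$ on $[0,\infty)$ and have $f(\infty)>0$. The passage to all admissible forces is in Sec.~II of the Supplementary material, and Theorem \ref{T3} is proved in Sec.~III.

\medskip
{\it Free gas.} Let $f$ be regular, and put $c=2f(0)$ and $K(x)=-f'(|x|)\ge0$. Then $\int_{\mathbb R}K=c-2f(\infty)<c$. A measure $\mu$ exerts the force
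\begin{equation}\label{force}
F_\mu(x)=\int{\rm sgn}(x-y)f(|x-y|)\,d\mu(y),\qquad F_\mu'=c\mu-K*\mu ,
\end{equation}
where ${\rm sgn}\,0=0$ and the derivative is taken in the sense of distributions. If $\nu$ is a signed measure with total mass zero, finite first moment and distribution function $G$, then
\[
\iint W\,d\nu\,d\nu=c\int G^2-\int G\,(K*G)\ge0 .
\]
Expanding the quadratic functional $\E$ about $\mu$ gives the usual criterion. A compactly supported $\mu$ on $(-\infty,w]$ is the minimizer if $x^2/2+W*\mu$ takes its minimum over $(-\infty,w]$ at every point of the support. The derivative of this function is $x-F_\mu(x)$.

For an interval $I=[u,v]$, let $K_I$ be the operator with kernel $K(x-y)$ on $C(I)$. Its norm is less than $c$, so $(c-K_I)^{-1}=\sum_{j\ge0}c^{-j-1}K_I^j$ exists and preserves positivity. For $I=[-a,a]$ let $\rho_a=(c-K_I)^{-1}1$, extended by zero. By \eqref{force}, the odd continuous function $F_{\rho_a}$ has slope $1$ inside $I$ and slope $\le0$ outside. Hence
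\begin{equation}\label{Ffree}
F_{\rho_a}(x)=x\quad(|x|\le a),\qquad F_{\rho_a}(x)\ge x\quad(x\le -a),\qquad F_{\rho_a}(x)\le x\quad(x\ge a).
\end{equation}
So $\rho_a$ is the free gas of mass $m(a)=\int\rho_a$.

In each term of the series for $m(a)$, we fix the differences $\xi_i$ between successive points and integrate over the first point, as in Kac's treatment of Toeplitz operators \cite{Kac}. Let $L_j$ be the maximum minus the minimum of $0,\xi_1,\xi_1+\xi_2,\dots,\xi_1+\dots+\xi_j$. Then
\begin{equation}\label{range}
m(a)=\frac{2a}{c}+\sum_{j\ge1}c^{-j-1}\int_{\mathbb R^j}(2a-L_j)_+\prod_{i=1}^jK(\xi_i)\,d\xi_i .
\end{equation}
Every term is convex and non-decreasing in $a$. Thus $m$ is convex, strictly increasing and unbounded, with $m(0)=0$. Its inverse is $a(n)$, which therefore has the properties stated in Theorem \ref{T1}.

\medskip
{\it Pushed gas.} We build the pushed gas from a free gas and a second gas, which is pressed against the wall by a uniform field. For $I=[u,v]$ define the probability measure
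\begin{equation}\label{tau}
\tau_I^+\ \propto\ \delta_v+(c-K_I)^{-1}K(\cdot-v)
\end{equation}
on $I$, and let $\tau_I^-$ be its mirror image in $I$. We write $\tau_a^\pm$ when $I=[-a,a]$. By \eqref{force}, the force exerted by $\tau_a^+$ is continuous on $(-\infty,a)$, constant on $[-a,a)$ and non-increasing to the left of $-a$. Its constant value is $-\kappa(a)$, where
\[
\kappa(a)=\int f(y+a)\,d\tau_a^+(y).
\]
The function $\kappa$ is continuous and tends to $f(0)$ as $a\to0$.

For $0<a\le R$ set $\lambda=[1-m(a)]\kappa(a)$ and $w=a-\lambda$. Let $\mu_w$ be the probability measure $\rho_a+[1-m(a)]\tau_a^+$, translated by $-\lambda$. Its support is $[w-2a,w]$. Adding the forces of the two components gives
\begin{equation}\label{Fpushed}
F_{\mu_w}(x)\ge x\quad(x<w),\qquad\text{with equality on }[w-2a,w).
\end{equation}
So $\mu_w$ is the minimizer with a wall at $w$. By the intermediate value theorem, every $w\in(-f(0),R]$ arises from some $a$. For $w\le-f(0)$ the measure $\mu_w=\delta_w$ satisfies \eqref{Fpushed} with $a=0$. For $w>R$ we put $\mu_w=\rho_R$.

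Let $P(w)=-\int x\,d\mu_w$. We compute it from the law of action and reaction,
\begin{equation}\label{third}
\int F_\sigma\,d\mu+\int F_\mu\,d\sigma=0,
\end{equation}
which holds because the kernel in \eqref{force} is antisymmetric. Take $w\le R$ and $0<b\le R$, and let $\sigma$ be $\rho_b$ translated so that its support is $[w-2b,w]$. It has no atoms, and $\int x\,d\sigma=m(b)(w-b)$. By \eqref{Ffree}, $F_\sigma(x)\ge x+b-w$ for $x\le w$, with equality on its support. Inserting this and \eqref{Fpushed} in \eqref{third} gives
\[
0\ \ge\ -P(w)+(b-w)+m(b)(w-b).
\]
There is equality for $b=a$, since the two supports then coincide. For $b=0$ the inequality reads $P(w)\ge-w$, which is obvious and is an equality when $\mu_w=\delta_w$. We conclude that
\begin{equation}\label{P}
P(w)=\max_{0\le b\le R}\,[1-m(b)]\,(b-w).
\end{equation}
This also holds for $w>R$, where both sides vanish. In particular $P$ is continuous.

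Translating $\mu_w$ by $t$ does not change its interaction energy, so $e_1(w+t)\le e_1(w)-tP(w)+t^2/2$ for all real $w$ and $t$. We apply this at $w$ with shift $t$, and at $w+t$ with shift $-t$. Letting $t\to0$ gives $\Phi_-'=-P$. With $n=m(b)$, Eq.~\eqref{P} becomes \eqref{main}.

\medskip
{\it Sharp bounds.} We now deduce Theorem \ref{T2} from Theorem \ref{T1}. For any admissible $f$, let $m$ be the inverse of $a(n)$ and let $P=-\Phi_-'$, so that \eqref{P} holds and $d=R\,m'(R^-)$. A convex function lies below its chords and above its tangents. Hence
\begin{equation}\label{chord}
1-\frac bR\ \le\ 1-m(b)\ \le\ d\Big(1-\frac bR\Big),\qquad 0\le b\le R .
\end{equation}
An elementary computation gives $\max_{0\le b\le R}(1-b/R)(b-w)=-\PhiC'(w)$. For $w<R$ only $b\ge w$ matters in these maxima, so $-\PhiC'\le P\le-d\,\PhiC'$. Integration gives \eqref{bounds}. The two sides of the second inequality in \eqref{chord} have ratio tending to $1$ as $b\uparrow R$. Therefore $P(w)\sim d\,(R-w)^2/(4R)$, which completes (i).

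The transition is of third order in the literal sense. Indeed $(1-n)a(n)$ is strictly concave, so the maximizer $n(w)$ in \eqref{main} is unique and $\Phi_-''=1-n(w)$ is continuous. Since $P$ is convex, its asymptotics can be differentiated. The left derivative of $\Phi_-''$ at $R$ is thus $-d/(2R)$, while the right derivative is zero.

For (ii), we show in Sec.~II of the Supplementary material that
\begin{equation}\label{cube}
m(sa)\le s^3m(a)
\end{equation}
for every integer $s\ge1$, and for every real $s\ge1$ if $f$ is convex. Convexity of $m$ gives $1\le d\le m(2R)-m(R)\le7$. For convex $f$ we get $m(b)\ge(b/R)^3$ on $[0,R]$, and hence $d\le3$.

The forces $f(r)=Jr^{-k-1}$ with $J>0$ and $-1\le k<1$ are admissible and convex. By scaling they have $m(b)=(b/R)^{k+2}$, so $d=k+2$ covers $[1,3)$. Letting $k\uparrow1$ at fixed $R$ also shows that \eqref{P} with $m(b)=(b/R)^3$ is the least upper bound on the pressure among convex admissible forces, at every $w$.

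For (iii), equality at one $w<R$ forces $P=-\PhiC'$ on $[w,R]$, and hence $d=1$. Then $\Phi_-=\PhiC$ everywhere by \eqref{bounds}. The constant force $f=R$ has $m(b)=b/R$ by \eqref{range}, so its rate function is $\PhiC$. Both directions of (iii) now follow from Theorem \ref{T3}.

As a check, the semicircle law gives $m(b)=b^2/2$ for the log-gas. For $w\le\sqrt2$ the maximum in \eqref{P} is then at $b=(w+\sqrt{w^2+6})/3$. Integration yields $\Phi_-(0)=(\ln3)/4$, the value found in \cite{DM}.

\medskip
{\it Condensation on the wall.} We prove Proposition \ref{P4}(i). For regular $f$, Eq.~\eqref{Ffree} at $x=a$ reads $a=\int f(a-y)\rho_a(y)\,dy$. Since $\rho_a$ is even,
\begin{equation}\label{edge}
m(a)f(2a)\le a\le\tfrac12m(a)\,[f(0)+f(a)] .
\end{equation}
The approximation of Sec.~II then gives, for every admissible $f$,
\begin{equation}\label{edge2}
f\big(3a(n)\big)\le \frac{a(n)}{n}\le\tfrac12\big[f(0^+)+f\big(a(n)/2\big)\big].
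\end{equation}
So $a(n)/n$ increases to $f(0^+)$ as $n\downarrow0$. By \eqref{main},
\[
w-\Phi_-'(w)=\max_{0\le n\le1}\,[(1-n)a(n)+nw],
\]
and this vanishes exactly when $w\le-f(0^+)$.

For $f=\exp(-r^s)$, Eq.~\eqref{edge2} shows that $n-(1-n)a(n)=[n-a(n)]+na(n)$ lies between two positive multiples of $n^{1+s}$ on $(0,1]$. The maximum above is then of exact order $(w+1)^{1+1/s}$ as $w\downarrow-1$. Integrating proves the claim.

\medskip
{\it A transition of infinite order.} We prove Proposition \ref{P4}(ii). Choose a smooth function $U$ on $[0,\infty)$ such that
\[
U(r)\ge1-\mathbf 1_{(1,2)}(r),\qquad\text{with equality exactly at } r=0 \text{ and } r=3/2 .
\]
We also require that $U=1+r^2$ near $0$, that $U$ is constant on $[5/2,\infty)$, and that all its derivatives vanish at $3/2$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[0,3]$. For small $\epsilon>0$ the force $f=(r-\epsilon U')\chi$ is non-negative. After adding a constant to $W$, we have $W(r)+r^2/2\ge\epsilon U(r)$, with equality on $[0,3]$. For a probability measure $\rho$ this gives
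\[
\E[\rho]\ge\frac12\Big(\int x\,d\rho\Big)^2+\frac\epsilon2\iint U(|x-y|)\,d\rho\,d\rho .
\]

We now use the proof of Mantel's theorem on triangle-free graphs. Call $x$ and $y$ adjacent if $1<|x-y|<2$, and let $p(x)$ be the mass adjacent to $x$. Adjacent points have no common neighbour, so $p(x)+p(y)\le1$ for them. Integrating over adjacent pairs gives $2\int p^2d\rho\le\int p\,d\rho$, and hence $\int p\,d\rho\le1/2$. Therefore $\E[\rho]\ge\epsilon/4$.

Equality requires zero mean, all distances equal to $0$ or $3/2$, and $\int p\,d\rho=1/2$. The unique minimizer is thus $(\delta_{-R}+\delta_R)/2$ with $R=3/4$. Eq.~\eqref{LDP} holds for this force too, and the constrained minimum is attained (Sec.~I). So $\Phi_->0$ to the left of $R$. Placing the two atoms at $\pm(R-\delta)$ gives $\Phi_-(R-\delta)\le\epsilon\,U(3/2-2\delta)/4$, which vanishes to infinite order.

\medskip
{\it Conclusion.} For a convex, locally integrable repulsion in a harmonic trap, the pressure on a hard wall is a Legendre transform built from the radius of the free gas. That radius is concave in the mass, and it is linear for the Coulomb force. This is why no gas of the class is easier to push than the Coulomb gas of the same radius. We do not know whether the factor $7$ can be replaced by $3$ for all admissible forces. It would be enough to show that $m(a)/a^3$ is non-increasing for every kernel $K$ in \eqref{range}. Our results concern the left large deviations only. Whether the law of the typical fluctuations found in \cite{DKMSS} has a similar extremal property remains open.

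\newpage
\begin{center}{\large\bf Supplementary material}\end{center}

\section*{I. The large $N$ limit}

Results of this type are standard \cite{CGZ}. We include a proof that covers our assumptions. Here $f\ge0$ is bounded on $[r,\infty)$ for each $r>0$ and $\int_0^1rf(r)\,dr<\infty$. We do not assume that $f$ is monotone.

{\it Existence and monotone limits.} For mass $n$ we can write $\E[\rho]=\iint H\,d\rho\,d\rho$, with
\[
H(x,y)=\frac{x^2+y^2}{4n}+\frac{W(x-y)}2 .
\]
This kernel is lower semicontinuous and is at least $c_1(x^2+y^2)-c_2$ for some $c_1>0$. So $\E$ is weakly lower semicontinuous with compact sublevel sets, and the minima $e_n(w)$ are attained. They are finite because $W$ is locally integrable.

If kernels $H_j$ with these two properties increase pointwise to $H$, their minima converge to that of $H$, and weak limit points of their minimizers are minimizers. Indeed, the minimizers $\rho_j$ are tight. A limit point $\rho$ satisfies
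\[
\iint H_i\,d\rho\,d\rho\le\lim_j\iint H_j\,d\rho_j\,d\rho_j\le e_n(w)
\]
for each $i$, and we let $i\to\infty$.

{\it Uniqueness.} In terms of the quantile function $X$ of $\rho$ on $(0,n)$,
\[
\E=\frac12\int_0^nX(t)^2\,dt+\iint_{s<t}W\big(X(t)-X(s)\big)\,ds\,dt .
\]
For admissible $f$ this is strictly convex on the set of non-decreasing $X\le w$, so the minimizer is unique. This is McCann's displacement convexity \cite{McC}.

{\it Proof of \eqref{LDP}.} Let $Z_N(w)$ be the integral of $e^{-E}$ over $(-\infty,w]^N$, with $w=\infty$ allowed. It suffices to show that $v_N^{-1}\ln Z_N(w)\to-e_1(w)$.

For the upper bound, fix $j\ge2$ and let $e^{(j)}$ be the minimum on $(-\infty,w]$, at mass $1$, for the kernel
\[
H_j=(1-1/j)\frac{x^2+y^2}4+\frac{\min\{W(x-y),j\}}2 .
\]
Applying this to the empirical measure gives $E\ge v_N[e^{(j)}-j/(2N)]+\frac12\sum x_i^2$ as soon as $v_N\ge jN$. Hence $\limsup v_N^{-1}\ln Z_N(w)\le-e^{(j)}$, and $e^{(j)}\uparrow e_1(w)$.

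For the lower bound, take a minimizer with quantile function $X$. Let $\rho^\eta$ have the quantile function $X(t)-\eta(1-t)$. It lives on $(-\infty,w]$ and has density at most $1/\eta$. All distances have increased, so the interaction energy has not. Jensen's inequality gives
\[
\ln Z_N(w)\ge N\ln\eta-\int E\,d(\rho^\eta)^{\otimes N}=-v_N\big(\E[\rho^\eta]+o(1)\big).
\]
Letting $\eta\to0$ completes the proof.

\section*{II. Growth of the radius, and singular forces}

{\it Proof of \eqref{cube} for regular forces.} Since $c-K_I$ is a positive operator on $L^2(I)$,
\[
m(a)=\sup_{g\in L^2(-a,a)}\Big[2\int g-\frac1{2\pi}\int\psi(k)|\hat g(k)|^2dk\Big],
\]
where
\[
\psi(k)=c-\hat K(k)=2f(\infty)+2\int_0^\infty(1-\cos kr)K(r)\,dr .
\]
Suppose that $\psi(sk)\le s^2\psi(k)$ for all $k$. If $g$ lives on $(-sa,sa)$, then $s^{-2}g(sx)$ lives on $(-a,a)$, and its bracket is at least $s^{-3}$ times that of $g$. This gives \eqref{cube}.

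For integer $s\ge1$ the condition on $\psi$ follows from $|\sin s\theta|\le s|\sin\theta|$. If $f$ is convex, then $K$ is non-increasing on $(0,\infty)$, so it is a positive mixture of indicators of intervals $(0,b)$. With $t=kb$,
\[
\frac1{k^2}\int_0^b(1-\cos kr)\,dr=b^3\,\frac{t-\sin t}{t^3}.
\]
The derivative of the right side in $t>0$ has the sign of $3\sin t-t(2+\cos t)$. This is non-positive (the Cusa--Huygens inequality), because $t-3\sin t/(2+\cos t)$ vanishes at $0$ and has derivative $(1-\cos t)^2/(2+\cos t)^2$. So $\psi(k)/k^2$ is non-increasing for $k>0$, and the condition holds for all real $s\ge1$.

{\it Approximation.} Let $f$ be admissible. Fix a smooth probability density $\varphi$ with compact support in $(1,2)$, and for $0<\eta\le1$ set
\begin{equation}\label{approx}
f_\eta(r)=\eta+\int f(r+\eta t)\varphi(t)\,dt,\qquad
W_\eta(x)=-\eta|x|+\int W(|x|+\eta t)\varphi(t)\,dt .
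\end{equation}
The force $f_\eta$ is regular, and it is convex if $f$ is. It satisfies $f(r+2\eta)\le f_\eta(r)\le\eta+f(r+\eta)$. Its potential is $W_\eta$, up to an irrelevant constant. As $\eta\downarrow0$, $W_\eta$ increases to $W$ pointwise and converges in $L^1_{\rm loc}$. By Sec.~I, all the minima $e_n(w)$ converge.

Let $m_\eta$ and $R_\eta$ belong to $f_\eta$. The lower bound in \eqref{bounds} is already proved for regular forces. At $w=0$ it shows that $R_\eta^2/12$ is at most a quantity that converges to $\Phi_-(0)$. So $R_\eta$ stays bounded as $\eta\downarrow0$. By \eqref{edge}, $R_\eta\ge f(2R_\eta+2\eta)$. Since $f(0^+)>0$, $R_\eta$ also stays away from zero. Eq.~\eqref{cube} for integer $s$ gives
\[
\lceil R_\eta/a\rceil^{-3}\le m_\eta(a)\le\lceil a/R_\eta\rceil^3 .
\]
Hence every sequence $\eta\downarrow0$ has a subsequence along which the convex functions $m_\eta$ converge locally uniformly on $[0,\infty)$. The limit $m$ is convex, vanishes at $0$ and is positive elsewhere. It is therefore strictly increasing and unbounded.

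Apply \eqref{P} to the force $Mf_\eta$, where $M>0$. Multiplying the force by $M$ divides the mass function by $M$, and $M\E_{Mf}[\rho]=\E_f[M\rho]$. Integrating in $w$ and passing to the limit gives
\begin{equation}\label{massM}
e_M(w)-e_M(\infty)=\int_w^\infty\max_{b\ge0}\,[M-m(b)]_+\,(b-y)\,dy .
\end{equation}
By uniqueness, the left side vanishes exactly when the free gas of mass $M$ lives on $(-\infty,w]$. The right side vanishes exactly when $w\ge m^{-1}(M)$. So $a(M)=m^{-1}(M)$, and the limit does not depend on the subsequence.

This proves the properties of $a(n)$ in Theorem \ref{T1}, and \eqref{massM} with $M=1$ gives \eqref{main}. Inequality \eqref{cube} passes to the limit, and \eqref{edge} gives \eqref{edge2}.

\section*{III. Recovering the force from the rate function}

Suppose that $f=\tilde f$ almost everywhere on $(0,2R)$. For $a<R$ and small $\eta$, the forces $f_\eta$ and $\tilde f_\eta$ agree on $[0,2a]$, so $m_\eta(a)=\tilde m_\eta(a)$. Hence $m=\tilde m$ on $[0,R]$, and the rate functions agree.

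Conversely, suppose that the rate functions agree. By \eqref{main}, $w-\Phi_-'(w)$ is the Legendre transform of the continuous convex function $-(1-n)a(n)$ on $[0,1]$. So $a(n)$ is determined on $[0,1]$, and $m=\tilde m$ on $[0,R]$.

It remains to recover the force from $m$. We vary the interval in the integral equation, which is Krein's method for inverse problems \cite{Krein}. Eqs.~\eqref{id1}--\eqref{id3} below are forms of his equations. For the log-gas, the first identity in \eqref{id1} is due to Buyarov and Rakhmanov \cite{BR}. We derive what we need.

{\it Identities for regular forces.} For continuous $h$ and $I=[u,v]$, let $g_I=(c-K_I)^{-1}h$, extended by zero. The series for $g_I$ can be differentiated term by term in $u$ and $v$, since its $j$th term produces $j$ boundary terms that are geometrically small in $j$. Differentiating the integral equation gives $(c-K_I)\partial_vg_I=g_I(v)K(\cdot-v)$ inside $I$. The moving endpoint contributes $g_I(v)\delta_v$. Comparing with \eqref{tau}, we obtain a rule for weak derivatives:
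\begin{equation}\label{rule}
\partial_vg_I\ \text{ is a multiple of }\ \tau_I^+,\qquad \partial_ug_I\ \text{ is a multiple of }\ \tau_I^- .
\end{equation}
The coefficients are continuous in $(u,v)$, and they are the derivatives of the total mass. Put $q_a=(\tau_a^++\tau_a^-)/2$, and write $\langle h,\mu\rangle=\int h\,d\mu$. We use \eqref{rule} three times.

First take $h=1$. Widening the interval and translating it give, respectively,
\begin{equation}\label{id1}
\partial_a\rho_a=m'(a)\,q_a,\qquad \partial_x\rho_a=\tfrac12m'(a)\,(\tau_a^--\tau_a^+).
\end{equation}

Next take $h$ even. Then $\partial_ag_{[-a,a]}$ is a multiple of $q_a$. Since $K_I$ is symmetric, the mass of $g_{[-a,a]}$ is $\int h\rho_a$, so the coefficient is $m'(a)\langle h,q_a\rangle$. Let $g\in C_c^\infty(-R,R)$ be even, where for now $R>0$ is arbitrary. If we choose $h=cg-K*g=-W*g''$, then $g_{[-R,R]}=g$. Integrating in $a$ gives
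\begin{equation}\label{id2}
g=-\int_0^R\langle W*g'',q_a\rangle\,q_a\,m'(a)\,da .
\end{equation}

Finally take $h=K(\cdot-v)$ with $v$ fixed. After normalization, \eqref{rule} gives $-\partial_u\tau_I^+=\gamma\,(\tau_I^--\tau_I^+)$ for a number $\gamma$ that depends on $I$. Increasing $a$ at unit speed amounts to translating $I$ to the right at unit speed while moving its left end to the left at speed two. Thus
\[
\partial_a\tau_a^+=-\partial_x\tau_a^++2\gamma\,(\tau_a^--\tau_a^+).
\]
When we add the mirror image of this equation, $\gamma$ cancels. With \eqref{id1} we get $\partial_aq_a=\partial_x^2\rho_a/m'(a)$. Since $q_a\to\delta_0$ as $a\to0$, the Fourier transforms satisfy
\begin{equation}\label{id3}
\hat q_a(k)=1-k^2\int_0^a\frac{dt}{m'(t)}\int_0^t\hat q_s(k)\,m'(s)\,ds .
\end{equation}
This equation involves the force only through $m$.

{\it Admissible forces.} Apply these identities to $f_\eta$, with $R$ the radius for $f$. Convexity gives $m_\eta(t)\le t\,m_\eta'(t)$, so the $t$-integrand in \eqref{id3} is bounded by $t$. For fixed $k$, the functions $a\mapsto\hat q_a^{\,\eta}(k)$ are therefore uniformly Lipschitz on $[0,R]$. Convexity also gives $m_\eta'\to m'$ boundedly and almost everywhere on $[0,R]$, with $m'>0$. So every subsequential limit solves \eqref{id3}.

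The difference $D$ of two bounded solutions obeys
\[
|D(a)|\le k^2\int_0^at\,\sup_{s\le t}|D(s)|\,dt ,
\]
and it vanishes by Gronwall's lemma. Hence, for each $a\le R$, the measures $q_a^\eta$ converge weakly to a probability measure $q_a$ that is determined by $m$ on $[0,R]$. Since $W_\eta*g''\to W*g''$ locally uniformly, \eqref{id2} holds in the limit as an identity between measures.

Our two forces have the same $m$ on $[0,R]$, and therefore the same $q_a$. Let $g_1,g_2\in C_c^\infty(-R,R)$ be even. Expanding $g_2$ by \eqref{id2} for $\tilde W$, and then $g_1$ by \eqref{id2} for $W$, we find
\[
\int(W*g_1'')\,g_2=-\int_0^R\langle W*g_1'',q_a\rangle\,\langle\tilde W*g_2'',q_a\rangle\,m'(a)\,da=\int(\tilde W*g_2'')\,g_1 .
\]
The last integral equals $\int(\tilde W*g_1'')\,g_2$. So the even distribution $S=(W-\tilde W)''$ satisfies $S*g_1=0$ on $(-R,R)$.

Letting $g_1\to\delta_0$ gives $S=0$ on $(-R,R)$. Letting $g_1\to\delta_y+\delta_{-y}$ with $0<y<R$ gives $S(x+y)=-S(x-y)=0$ for $0<x<R$. Thus $S=0$ on $(-2R,2R)$. On this interval $W-\tilde W$ is affine and even, hence constant. So $f=\tilde f$ almost everywhere on $(0,2R)$, which proves Theorem \ref{T3}.

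\end{document}
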